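# Flat Kronecker-Sum Approximation: Unbiased Gradients with Little Noise in Every Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased approximations of Real Time Recurrent Learning (RTRL) are usually compared by their total variance, which the Optimal Kronecker-Sum Approximation (OK) minimizes in each step. We ask how small the noise can be in *every direction at once*. For any matrix and any rank $r$, we give a formula in the singular values that determines the answer within a factor of 3 and is asymptotically exact for a broad class of spectra. We then present an online algorithm, Flat Kronecker-Sum Approximation (FK), with the same cost as OK. Over any number of time steps, its worst-case variance in every direction is $O(r^{-3})$, whereas that of OK is $\Omega(r^{-2})$. No approximation in this format has a better rate, even offline, and the total variance of FK is also of optimal worst-case order. The same formula determines, within a factor of 2, how much white noise reduces a pure quantum state to Schmidt number $r$. We prove one conjecture of Clarisse on this threshold asymptotically and refute another.

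## 1 Introduction

RTRL (Williams & Zipser, 1989) computes untruncated gradients of a recurrent network online, but the Jacobian it maintains is too large to store. UORO (Tallec & Ollivier, 2017), KF-RTRL (Mujika et al., 2018) and OK (Benzing et al., 2019) replace this Jacobian by a random low-rank object with the right mean. Benzing et al. found the unbiased rank-$r$ approximator of least variance, and concluded that further noise reduction requires a new class of approximations.

The variance they minimize is the trace of the noise covariance. A learner, however, sees the Jacobian only through contractions with later loss gradients, and these are unknown when the approximation is made. It is therefore natural to ask for a guarantee that holds for every linear functional, that is, a bound on the largest eigenvalue of the covariance. We call this the *peak variance*. OK can put all of its noise into one direction, and it turns out that the existing class leaves a factor of $r$ to be gained.

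Our first result (Theorem 1) treats a single matrix. The least peak variance is governed by a soft threshold on the singular values. Those below the threshold do not enter the formula, however many there are. The main ingredient is a random family of unit vectors whose inner products are all as small as a weighted Welch bound permits, up to a factor of at most 2.

Our second result (Theorem 2) treats the whole RTRL recursion. FK removes a dimension by adding noise of equal magnitude to all off-diagonal entries in the singular basis. A log-determinant potential bounds the noise accumulated along every run.

Finally, we apply the construction to a problem on entanglement (Theorem 3).

## 2 Related Work

Barnes et al. (2025) gave a second construction attaining the total variance of Benzing et al. Liu (2026) characterized the feasible bounds on $\mathbb E[X^TX]$ for an unbiased rank-$r$ matrix $X$. Such bounds sum the noise over all output directions, so they do not determine the peak variance. A folklore method keeps the top $j$ singular components and probes the rest with $r-j$ Gaussian vectors. This gives peak variance $2d_{j+1}^2/(r-j)$, where $d_{j+1}$ is the next singular value. For the identity of size $r+1$, that is too large by a factor of order $r$.

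Repeated rank reduction also underlies Frequent Directions (Liberty, 2013), which is deterministic and biased. Log-determinant potentials are familiar from online row sampling (Cohen et al., 2016).

Our vectors are built by the pairwise merging steps of pivotal sampling (Deville & Tillé, 1998). Related plane rotations produce projections with a prescribed diagonal (Loonis & Mary, 2015; Benzing et al., 2019). The bound we aim for has the product form of Hájek's (1964) covariance approximation. What we add is a rule for choosing the pairs that gives such a bound for every entry. The random signs and the comparison with the identity in our lower bound follow Benzing et al.

The closest quantitative results come from quantum information (Vidal & Tarrach, 1999; Terhal & Horodecki, 2000; Clarisse, 2006) and are described in Section 4.

## 3 RTRL and the Direction of its Noise

We first fix the framework, then state the results for one matrix and for the recursion, and finally compare the algorithms. The theorems are proved in the appendix.

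### 3.1 Framework

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Matrices are real except in Section 4 and its proofs.

**Definition 1.** A *rank-$r$ approximator* of $C$ is a random matrix $X$ with $\mathbb E X=C$ and $\operatorname{rank}X\le r$ almost surely. Its total and peak variance are
$$\mathrm{Var}[X]=\mathbb E\|X-C\|^2,\qquad \mathrm{Peak}[X]=\max_{\|Z\|=1}\mathbb E\langle Z,X-C\rangle^2 .$$

RTRL computes the Jacobian of the hidden state with respect to the parameters by
$$G_t=H_tG_{t-1}+F_t,\qquad G_0=0. \tag{1}$$
For the networks covered by KF-RTRL and OK, $F_t$ is a single Kronecker product. The rearrangement $u\otimes A\mapsto \mathrm{vec}(A)\,u$, for a row vector $u$, extends to a linear isometry. It turns sums of $r$ Kronecker products into matrices of rank at most $r$. It turns $H_t$ into $I\otimes H_t$, which has the same operator norm.

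We therefore study (1) for arbitrary matrices $H_t$ and matrices $F_t$ of rank at most one. As usual, these do not depend on the random choices of the algorithm.

To see what the peak variance controls, let $\delta$ be the derivative of the loss with respect to the hidden state, and let $\varepsilon$ be the resulting error in the gradient. Along any unit direction in parameter space, $\varepsilon$ has variance at most $\|\delta\|^2\,\mathrm{Peak}$. Hence $\mathbb E[\varepsilon^TK\varepsilon]\le\|\delta\|^2\,\mathrm{Peak}\cdot\mathrm{Tr}\,K$ for every positive semidefinite curvature matrix $K$.

### 3.2 Approximating One Matrix

Let $C$ have nonzero singular values $d_1\ge\dots\ge d_N$, and let $1\le r<N$. Define $\theta>0$, the weights $y_i$, and $v$ by
$$y_i=\Big(1-\frac{\theta}{d_i}\Big)_+,\qquad \sum_{i=1}^N y_i=r,\qquad v=\sum_{i=1}^N y_i(1-y_i). \tag{2}$$
The middle equation has a unique solution $\theta$ by monotonicity. We also need the function
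$$\psi(v)=\begin{cases}v/2,& 0\le v\le4,\\ v-2-2\ln(v/4),& v\ge4.\end{cases}$$
It is convex and continuously differentiable, with $\psi'\ge1/2$.

**Theorem 1.** *Every rank-$r$ approximator $X$ of $C$ satisfies*
$$\mathrm{Peak}[X]\ \ge\ \frac{2\theta^2}{v+\min\{v/2,\,1/4\}} .$$
*There is a rank-$r$ approximator with*
$$\mathrm{Peak}[X]\ \le\ \frac{2\theta^2}{\psi(v)} ,$$
*which can be sampled in the singular bases of $C$ with $O(N^3)$ operations. The ratio of the two bounds is at most $3$, and it is $1+O(\log v/v)$ as $v\to\infty$.*

If $N\ge2r$, then (2) gives $\theta\ge d_{2r}/2$. The indices $i>r/2$ carry weight at least $r/2$, so $v\ge r\,d_{2r}/(4d_{\lceil r/2\rceil})$. For flat or power-law spectra with $N\ge 2r$, the optimum is therefore $(1+O(\log r/r))\,2\theta^2/v$.

### 3.3 Flat Kronecker-Sum Approximation (FK)

In the recursion we only have to reduce rank $r+1$ to rank $r$, and for this there is a particularly simple rule.

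> **Algorithm 1:** $\mathrm{Flat}(B)$
>
> **Input:** a matrix $B$ of rank at most $r+1$.
> **Output:** a rank-$r$ approximator of $B$.
>
> 1. If $\operatorname{rank}B\le r$, set $\eta=0$ and return $B$.
> 2. Compute a thin SVD $B=UDV^T$ with $D=\mathrm{diag}(d_1,\dots,d_{r+1})$.
> 3. Find the unique $\eta>0$ with $\sum_i \eta/(d_i+\eta)=1$.
> 4. Draw a vector $s$ of $r+1$ independent uniform signs.
> 5. Return $U(D+\eta I-\eta ss^T)V^T$.

FK sets $X_0=0$ and $X_t=\mathrm{Flat}(H_tX_{t-1}+F_t)$. In an implementation of OK, this changes only the routine applied to the $(r+1)\times(r+1)$ core matrix, so runtime and memory keep their order. A single step meets the upper bound of Theorem 1 (see Lemma 2).

For the accumulated noise, fix a horizon $T$ and positive numbers $\gamma_t\ge\|H_t\|_{op}$. The discounted sizes of the updates and their sum are
$$f_t=\|F_t\|\,\gamma_{t+1}\cdots\gamma_T,\qquad S=\sum_{t=1}^T f_t .$$
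We assume $S>0$. Under the standard stability assumption $\gamma_t\le\gamma<1$ and $\|F_t\|\le1$, we have $S\le1/(1-\gamma)$ for all $T$.

**Theorem 2.** *Let $b>0$ solve $\sum_t\ln(1+f_t/b)=(r+1)/2$. Then $X_T$ is a rank-$r$ approximator of $G_T$ with*
$$\mathrm{Peak}[X_T]\le \frac{2\mathrm e\,b^2}{r},\qquad \mathrm{Var}[X_T]\le \mathrm e\,(r+1)\,b^2 .$$
*In particular, $\mathrm{Peak}[X_T]\le 22\,S^2/r^3$ and $\mathrm{Var}[X_T]\le 11\,S^2/r$.*

### 3.4 Comparison

Table 1 compares FK with OK and with the average of $r$ independent copies of KF-RTRL.

| Method | Worst-case peak variance |
|---|---|
| Average of $r$ copies of KF-RTRL | $\ge S^2/(2r)$ |
| OK | $\ge 2S^2/(9r^2)$ |
| FK | $\le 22S^2/r^3$ |
| Any rank-$r$ approximator, even offline | $\ge S^2/(6r^3)$ |

*Table 1. Worst case over instances of (1) with a given $S$.*

All the examples below have $H_t=I$ and $F_t=f_te_te_t^T$, so that $G_T=\mathrm{diag}(f_1,\dots,f_T)$.

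**Case 1: two updates of size $S/2$.** The sign trick of KF-RTRL makes the error $\pm\frac S2(e_1e_2^T+e_2e_1^T)$. Averaging $r$ copies leaves peak variance $S^2/(2r)$.

**Case 2: $r-1$ updates of size 3 and two of size 1.** Here $S<3r$. OK keeps the large entries and makes the error $\pm(e_re_{r+1}^T+e_{r+1}e_r^T)$, so its peak variance is 2. FK has $\eta\le3/r$ and peak variance $2\eta^2\le18/r^2$.

Another minimizer of the total variance would not help. By the equality conditions of Benzing et al., every minimizer confines its noise, of total variance 2, to the last $2\times2$ block. Its peak variance is then at least $1/2$.

**Case 3: $2r$ updates of size $S/(2r)$.** Here $\theta=S/(4r)$ and $v=r/2$, and Theorem 1 gives the last row of the table. The least total variance is $S^2/(2r)$ by Benzing et al. Both rates in Theorem 2 are thus optimal.

**Case 4: updates of sizes $k^{-\alpha}$, $k=1,\dots,T$, with $\alpha>1$ and $T\ge2r$.** We have
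$$\sum_k\ln(1+k^{-\alpha}/b)\le b^{-1/\alpha}\int_0^\infty\ln(1+x^{-\alpha})\,dx,$$
so $b=O_\alpha(r^{-\alpha})$. On *every* instance with these discounted sizes, FK has peak variance $O_\alpha(r^{-2\alpha-1})$. On the diagonal instance, $\theta\ge(2r)^{-\alpha}/2$ and $v\le r$, so Theorem 1 gives a matching lower bound.

## 4 White Noise and the Schmidt Number

Identify a complex square matrix $C$ with the bipartite vector $|C\rangle=\sum C_{ij}|ij\rangle$. A positive operator has *Schmidt number at most $r$* if it is a sum of terms $|X\rangle\langle X|$ with $\operatorname{rank}X\le r$. The *random Schmidt robustness* is
$$R_r(C)=\min\{\lambda\ge0:\ |C\rangle\langle C|+\lambda I\text{ has Schmidt number at most }r\}.$$
The operator in this definition is the second moment of a random matrix with mean $C$ and white noise, which is the link to our problem.

Vidal and Tarrach (1999) proved $R_1=d_1d_2$, and Terhal and Horodecki (2000) solved the case $C\propto I$. For $m\times m$ matrices, Clarisse (2006) proved
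$$\sup_{w\ge0}\frac{(\sum w_id_i)^2-r\sum w_i^2d_i^2}{r(\sum w_i)^2-\sum w_i^2}\ \le\ R_r(C)\ \le\ d_1d_2\,\frac{m-r}{mr-1}. \tag{3}$$
The ratio of these bounds is unbounded, and we know of no sharper general estimate.

**Theorem 3.** *With the notation of (2), $\ \theta^2/v\le R_r(C)\le\theta^2/\psi(v)\le2\theta^2/v$.*

The factor 2 is attained for $r=1$ and $N=2$, where $2\theta^2/v=d_1d_2$.

Clarisse made two conjectures. His Conjecture II.1 says that $I+\beta\rho$ has Schmidt number at most $r$ for every state $\rho$ whenever $0\le\beta\le4r^2-2$. This would be best possible, while (3) gives only $\beta\le2r$ uniformly in the dimension. His Conjecture II.2, in the normalization used here, says that the left inequality in (3) is an equality.

**Theorem 4.** *(a) For every state $\rho$ in every dimension, $I+\beta\rho$ has Schmidt number at most $r$ if $0\le\beta\le4r^2/\kappa_r$, where $\kappa_r\le2$ and $\kappa_r=1+O(\log r/r)$.*

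*(b) The left side of (3) is always at least $\frac{\psi(v)}{v}R_r(C)\ge\frac12R_r(C)$. It is strictly smaller than $R_r(C)$ for $r=3$ and $C=\mathrm{diag}(K,K,1,1)$ with $K$ large.*

## 5 Conclusions

Minimizing the total variance in each step does not exhaust what Kronecker-Sums can do. Spreading the noise lowers the worst-case variance in every direction by a factor of order $r$, at the same computational cost and with the optimal order of worst-case total variance.

We have not determined the least peak variance exactly for finite $v$, nor the exact constant in Clarisse's first conjecture. Our optimality statements concern the rank-$r$ format, and on an individual step FK can have much larger total variance than OK. We ran no experiments, so the effect on training remains to be measured.

# Appendix

## A Proofs

Section A.1 collects the tools, and the remaining sections prove the four theorems in order.

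### A.1 Preliminaries

Let $C=UDV^T$ be a thin SVD. The maps $X\mapsto U^TXV$ and $X\mapsto UXV^T$ pass between approximators of $C$ and of $D$, and neither increases the rank or the peak variance. We may therefore assume $C=D=\mathrm{diag}(d_1,\dots,d_N)$.

**Observation 1.** *If $Y\in\mathbb R^{N\times N}$ has rank at most $r$ and $Q=(Y+Y^T)/2$, then $\|Q-I\|^2\ge N-r$.*

Indeed, $\ker Y$ contains $N-r$ orthonormal vectors $z$, and each has $z^T(Q-I)z=-1$.

**Observation 2.** *Let $A$ be a random symmetric matrix of rank at most $r$ with diagonal $d_1,\dots,d_N$. Let $s_i$ be uniform signs, independent of each other and of $A$. Then $X_{ij}=s_is_jA_{ij}$ defines a rank-$r$ approximator of $D$ with $\mathrm{Peak}[X]=2\max_{i\ne j}\mathbb E A_{ij}^2$.*

The products $s_is_j$ with $i<j$ are centered and uncorrelated. Hence $\mathbb E\langle Z,X-D\rangle^2=\sum_{i<j}(Z_{ij}+Z_{ji})^2\,\mathbb EA_{ij}^2$, which gives the claim.

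**Rotfel'd's inequality** (Bhatia, 1997, Theorem IV.2.14). *If $g:[0,\infty)\to[0,\infty)$ is concave and $g(0)=0$, then $A\mapsto\sum_i g(\sigma_i(A))$ is subadditive, where the $\sigma_i$ are the singular values.*

Rectangular matrices are covered by padding with zeros.

### A.2 Proof of Theorem 1

Write $a_i=1-y_i$, $v_i=y_ia_i$ and $q=\sum_i v_i^2$.

#### The lower bound

Put $w_i=y_i/d_i=v_i/\theta$ and $W=\mathrm{diag}(w)$. Let $Q$ be the symmetric part of $W^{1/2}XW^{1/2}$, so that $\mathbb EQ=\mathrm{diag}(y)$. By Observation 1 and $\sum a_i=N-r$,
$$\mathbb E\|Q-\mathbb EQ\|^2=\mathbb E\|Q-I\|^2-\sum_ia_i^2\ \ge\ \sum_i(a_i-a_i^2)=v .$$
On the other hand,
$$\mathbb E\|Q-\mathbb EQ\|^2=\sum_iw_i^2\,\mathrm{Var}[X_{ii}]+\sum_{i<j}w_iw_j\,\mathrm{Var}\Big[\frac{X_{ij}+X_{ji}}{\sqrt2}\Big]\le\mathrm{Peak}[X]\,\frac{v^2+q}{2\theta^2}.$$
As $q\le v\max_iv_i$, it remains to show $v_i\le\min\{1/4,v/2\}$. The first bound is clear. For the second, take a sum of independent Bernoulli variables with means $y_j$, $j\ne i$. It is integer-valued with mean $r-y_i$, so its variance $v-v_i$ is at least $y_i(1-y_i)=v_i$. ∎

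#### Construction of the approximator

**Lemma 1.** *Let $y_1,\dots,y_N\in[0,1)$ sum to a positive integer $r$, and let $a_i=1-y_i$ and $v=\sum y_ia_i$. There are random unit vectors $z_1,\dots,z_N\in\mathbb R^r$, with finitely many outcomes, such that*
$$\mathbb E\langle z_i,z_j\rangle^2\le\frac{a_ia_j}{\psi(v)}\qquad\text{for all }i\ne j .$$

Apply the lemma to the weights (2), and set $A_{ij}=\sqrt{d_id_j}\,\langle z_i,z_j\rangle$. This matrix has rank at most $r$ and diagonal $d$. Since $d_ia_i=\min\{d_i,\theta\}$,
$$\mathbb EA_{ij}^2\le\theta^2/\psi(v)\qquad(i\ne j). \tag{4}$$
Observation 2 now gives the upper bound of Theorem 1. The construction below has fewer than $N$ rounds of $O(N^2)$ operations each. The claims about the ratio follow from the definition of $\psi$. ∎

#### Proof of Lemma 1

The hypotheses force at least two weights to be positive, so $N\ge2$ and $v>0$. We use induction on $N$. For $N=2$ we have $r=1$ and $\psi(v)=a_1a_2$, and we take $z_1=z_2=1$. Now let $N\ge3$.

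**Merging a pair.** For $k\ne l$, put
$$M_{kl}=\max\{y_ky_l,\,a_ka_l\}>0,\qquad m_{kl}=\min\{y_ky_l,\,a_ka_l\}.$$
Note that $M_{kl}m_{kl}=v_kv_l$ and $a_ka_l-y_ky_l=1-y_k-y_l$. We replace $k$ and $l$ by one index $*$, obtain vectors for the smaller instance by induction, and then recover $z_k,z_l$ from $z_*$.

*Case $y_k+y_l<1$.* Set $y_*=y_k+y_l$. The new weights sum to $r$. Take $z_k=z_l=z_*$, and write $\alpha_k=\alpha_l=1$.

*Case $y_k+y_l\ge1$.* Set $y_*=y_k+y_l-1$, so that $a_*=a_k+a_l$. The new weights sum to $r-1$, and their vectors lie in $\mathbb R^{r-1}$. With $e_r$ the remaining basis vector, take
$$z_k=\alpha_kz_*+\beta_ke_r,\qquad z_l=-\alpha_lz_*+\beta_le_r,$$
$$\alpha_k=\sqrt{\frac{a_ky_*}{a_*y_k}},\qquad \beta_k=\sqrt{\frac{a_l}{a_*y_k}},$$
and define $\alpha_l,\beta_l$ symmetrically. Here $y_k,y_l>0$. The vectors have unit length because $a_ky_*+a_l=a_*y_k$.

Let $v^{kl}$ be the value of $v$ for the smaller instance. In both cases, substitution gives
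$$v^{kl}=v-2m_{kl},\qquad \langle z_k,z_l\rangle^2=\frac{a_ka_l}{M_{kl}},\qquad \alpha_k^2a_*=a_k\Big(1-\frac{v_l}{M_{kl}}\Big). \tag{5}$$
Moreover, $\langle z_k,z_j\rangle^2=\alpha_k^2\langle z_*,z_j\rangle^2$ for $j\ne k,l$.

**Choosing the pair.** We pick $\{k,l\}$ with probability
$$\frac{M_{kl}\,\psi(v^{kl})}{\Omega},\qquad \Omega=\sum_{k<l}M_{kl}\,\psi(v^{kl}).$$
Some pair omits an index of positive weight, so $\Omega>0$. A pair with $v^{kl}=0$ is never chosen. The smaller instance therefore has positive total weight, and the induction hypothesis applies to it.

**The induction step.** Fix $i\ne j$, and put $x=v_i+v_j$ and $M=\sum_{k<l}M_{kl}$. By (5) and induction, a pair contributes at most the following to $\Omega\,\mathbb E\langle z_i,z_j\rangle^2/(a_ia_j)$:

- $\psi(v^{ij})$, if the pair is $\{i,j\}$;
- $M_{il}-v_l$ or $M_{jl}-v_l$, if it is $\{i,l\}$ or $\{j,l\}$ with $l\ne i,j$;
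- $M_{kl}$, if it is a pair $\{k,l\}$ disjoint from $\{i,j\}$.

These quantities are nonnegative by (5), so they also cover pairs of probability zero. Summing them,
$$\frac{\Omega\,\mathbb E\langle z_i,z_j\rangle^2}{a_ia_j}\le M-M_{ij}-2(v-x)+\psi(v^{ij}).$$
Since $\psi'\ge1/2$, we have $\psi(v^{ij})\le\psi(v)-m_{ij}$. Also $M_{ij}+m_{ij}-x=(1-y_i-y_j)^2\ge0$. The right side is thus at most $M-2v+x+\psi(v)$.

Convexity of $\psi$ and $2\sum_{k<l}v_kv_l=v^2-q$ give
$$\Omega\ge\sum_{k<l}M_{kl}\big(\psi(v)-2m_{kl}\psi'(v)\big)=M\psi(v)-(v^2-q)\psi'(v).$$
It therefore suffices to prove
$$\psi(v)+(v^2-q)\frac{\psi'(v)}{\psi(v)}\le 2v-x. \tag{6}$$

For $v\le4$, inequality (6) reads $x-q/v\le v/2$. This follows from $q\ge x^2/2$ and $(v-x)^2\ge0$.

For $v>4$, we have $\psi'(v)=1-2/v$. After dropping $q$ and multiplying by $\psi(v)$, it is enough to show
$$(v-\psi(v))^2+x\,\psi(v)\le2v .$$
The second term is at most $v/2$, since $x\le1/2$. For the first, write $v-\psi(v)=4\ln\sqrt{\mathrm ev/4}$ and use $\ln u\le u/\mathrm e$. This gives $(v-\psi(v))^2\le4v/\mathrm e<3v/2$, which proves (6) and the lemma. ∎

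### A.3 Proof of Theorem 2

For $b>0$, define the potential
$$\Phi(A)=\sum_i\ln\big(1+\sigma_i(A)/b\big).$$
The next lemma shows that each reduction lowers $\Phi$ by an amount that controls the noise it adds.

**Lemma 2.** *Let $B$ have rank $r+1$, and let $X=\mathrm{Flat}(B)$.*

1. *$X$ is a rank-$r$ approximator of $B$ with $\mathrm{Peak}[X]=2\eta^2$ and $\|X-B\|^2=r(r+1)\eta^2$.*
2. *For every outcome of the signs,*
$$\Phi(B)-\Phi(X)\ \ge\ \binom{r+1}{2}\frac{\eta^2}{b^2}\exp\Big(-\frac{2\Phi(B)}{r+1}\Big).$$
3. *With $\theta$ and $v$ defined for $B$ by (2), $\eta^2\le\theta^2/\psi(v)$.*

*Proof.* We may take $B=D$. By the choice of $\eta$, the vector $p=\sqrt\eta\,(D+\eta I)^{-1/2}s$ has unit length. Thus
$$X=(D+\eta I)^{1/2}(I-pp^T)(D+\eta I)^{1/2}$$
is positive semidefinite of rank $r$. Its diagonal is $d$, and its other entries are $-\eta s_is_j$. Part 1 follows from Observation 2.

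For part 2, put $u_i=\eta/(b+d_i)$. As $X$ is positive semidefinite, the matrix determinant lemma gives
$$\mathrm e^{\Phi(X)-\Phi(B)}=\frac{\det(bI+X)}{\det(bI+D)}=\prod_i(1+u_i)-\sum_iu_i\prod_{j\ne i}(1+u_j).$$
Expanded over subsets $J$ of the indices, the right side equals
$$\sum_J(1-|J|)\prod_{i\in J}u_i\ \le\ 1-\sum_{i<j}u_iu_j .$$
Taking logarithms and applying the AM–GM inequality,
$$\Phi(B)-\Phi(X)\ge\sum_{i<j}u_iu_j\ge\binom{r+1}2\Big(\prod_iu_i\Big)^{2/(r+1)}.$$
Since $\prod_iu_i=(\eta/b)^{r+1}\mathrm e^{-\Phi(B)}$, this is the claim.

For part 3, let $A$ be the matrix in (4), and now put $w_i=1/(d_i+\eta)$, so that $\eta\sum w_i=1$. The matrix $W^{1/2}AW^{1/2}-I$ has diagonal entries $-\eta w_i$. Observation 1 gives
$$\sum_{i\ne j}w_iw_jA_{ij}^2\ \ge\ 1-\eta^2\sum_iw_i^2=\eta^2\sum_{i\ne j}w_iw_j .$$
Take expectations and use (4). ∎

*Proof of Theorem 2.* Multiply $X_t$, $G_t$ and $F_t$ by $\gamma_{t+1}\cdots\gamma_T$, and divide $H_t$ by $\gamma_t$. Algorithm 1 commutes with positive scaling, so this gives another run of FK with the same $X_T$ and $G_T$. We may thus assume $\|H_t\|_{op}\le1$ and $\|F_t\|=f_t$.

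Let $B_t=H_tX_{t-1}+F_t$, and let $\eta_t$ be the value used at step $t$. A contraction increases no singular value, and $F_t$ has rank at most one. Rotfel'd's inequality therefore gives
$$\Phi(B_t)\le\Phi(X_{t-1})+\ln(1+f_t/b).$$
The potential starts at zero, stays nonnegative, and does not increase in a reduction. By the choice of $b$,
$$\Phi(B_t)\le\frac{r+1}2\quad\text{for all }t,\qquad \sum_t\big(\Phi(B_t)-\Phi(X_t)\big)\le\frac{r+1}2 .$$
Inserting both bounds into part 2 of Lemma 2 shows that, on every run,
$$\sum_t\eta_t^2\le\frac{\mathrm e\,b^2}{r}. \tag{7}$$

The errors $\xi_t=X_t-B_t$ have mean zero given the past, and
$$X_T-G_T=\sum_tH_T\cdots H_{t+1}\,\xi_t .$$
Hence $X_T$ is unbiased and the summands are uncorrelated. For $\|Z\|=1$, the fixed matrix $Z_t=(H_T\cdots H_{t+1})^TZ$ has norm at most 1. Applying part 1 of Lemma 2 conditionally on the past,
$$\mathbb E\langle Z,X_T-G_T\rangle^2=\sum_t\mathbb E\langle Z_t,\xi_t\rangle^2\le2\,\mathbb E\sum_t\eta_t^2,$$
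$$\mathrm{Var}[X_T]\le\sum_t\mathbb E\|\xi_t\|^2= r(r+1)\,\mathbb E\sum_t\eta_t^2 .$$
Together with (7), this proves the first two bounds. The last two follow because $\ln(1+u)\le u$ implies $b\le2S/(r+1)$. ∎

### A.4 Proof of Theorem 3

Local unitaries preserve the Schmidt number, so let $C$ be diagonal.

For the lower bound we recall the argument behind (3). Suppose that $|C\rangle\langle C|+\lambda I=\sum|X\rangle\langle X|$ with all ranks at most $r$. Each $Y=W^{1/2}XW^{1/2}$ satisfies $|\mathrm{Tr}\,Y|^2\le r\|Y\|^2$. Summing over the decomposition,
$$\Big(\sum w_id_i\Big)^2+\lambda\sum w_i^2\le r\sum w_i^2d_i^2+r\lambda\Big(\sum w_i\Big)^2,$$
which is the left inequality in (3). For $w_i=y_i/d_i$, the numerator in (3) is $rv$ and the denominator is at most $rv^2/\theta^2$. So the left side of (3) is at least $\theta^2/v$.

For the upper bound, take $A$ from (4) and set $X_{ij}=s_i\bar s_jA_{ij}$, where the $s_i$ are now independent uniform fourth roots of unity. Then
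$$\mathbb E|X\rangle\langle X|=|C\rangle\langle C|+\sum_{i\ne j}\mathbb E[A_{ij}^2]\,|ij\rangle\langle ij| .$$
Each $|ij\rangle$ has rank one. By (4), adding nonnegative multiples of the terms $|ij\rangle\langle ij|$ completes the last sum to $(\theta^2/\psi(v))\,I$. ∎

### A.5 Proof of Theorem 4

**Part (a).** By convexity it suffices to show $R_r(C)\le\kappa_r/(4r^2)$ when $\|C\|=1$ and $N>r$. We take $\kappa_r=(r/8)/\psi(r/8)$, which lies in $[1,2]$ and is $1+O(\log r/r)$.

All sums below run over the indices with $y_i>0$. For these, $d_i=\theta/a_i$, so $\theta^{-2}\ge\sum a_i^{-2}$. The Cauchy–Schwarz and Hölder inequalities give
$$\frac v{\theta^2}\ge\Big(\sum\sqrt{y_i/a_i}\Big)^2\ge\Big(\sum2y_i\Big)^2=4r^2,\qquad \frac{v^2}{\theta^2}\ge\Big(\sum y_i^{2/3}\Big)^3\ge r^3 .$$
If $v\le r/8$, the second bound yields $R_r(C)\le2\theta^2/v\le2v/r^3\le1/(4r^2)$. If $v\ge r/8$, then $v/\psi(v)\le\kappa_r$, because $\psi$ is convex with $\psi(0)=0$. The first bound then yields $R_r(C)\le\kappa_r/(4r^2)$.

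**Part (b).** The first claim follows from Section A.4. For the second, let $r=3$ and $C=\mathrm{diag}(K,K,1,1)$, and put $p=K(w_1+w_2)$. The numerator in (3) is at most
$$(p+w_3+w_4)^2-\tfrac32p^2-3(w_3^2+w_4^2)\le6w_3w_4,$$
where we maximized over $p$. The denominator is at least $3(w_3+w_4)^2-w_3^2-w_4^2\ge10w_3w_4$. The left side of (3) is therefore at most $3/5$ for every $K$.

Suppose that $R_3(C)\le\lambda$ for arbitrarily large $K$. Multiply the first two rows and columns of every matrix in a decomposition by $K^{-1/2}$, and let $K\to\infty$. The operators of Schmidt number at most 3 form a closed cone, so
$$|I_4\rangle\langle I_4|+\lambda\sum_{i,j\in\{3,4\}}|ij\rangle\langle ij|=\sum|X\rangle\langle X|\qquad\text{with }\operatorname{rank}X\le3 .$$
Each $X$ lies in the range of the left side, and so has the form $xI_2\oplus B$ with $B$ of size $2\times2$. Either $x=0$ or $\operatorname{rank}B\le1$. In both cases the $3\times3$ matrix $Y=(2x)\oplus B$ has rank at most 2.

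Summing $|\mathrm{Tr}\,Y|^2\le2\|Y\|^2$ over the decomposition gives $16+2\lambda\le2(6+4\lambda)$, that is, $\lambda\ge2/3$. Hence $\liminf_{K\to\infty}R_3(C)\ge2/3>3/5$. ∎
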